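# Satisfiability of strategy logics with fixed points over plays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strategy Logic and ATL with strategy contexts quantify over strategies, but their objectives must be written out in advance. Solution concepts such as rationalizability and stable sets are circular: they lead to equations whose unknown is a set of infinite plays.

We prove that monadic second-order logic (MSO) on countable trees is effectively closed under least and greatest fixed points over sets of infinite branches. More generally, it is closed under quantification over those solutions of a definable condition from which no single branch can be removed. Strategy Logic extended with these constructs therefore has decidable model checking on finite games, and decidable satisfiability both for turn-based games and for a fixed finite set of moves. For fixed points over strategy *profiles*, with LTL goals, model checking of finite turn-based games is decidable for two agents and undecidable for three. Finally, we determine exactly which regular families of labellings of a full tree support decidable MSO fixed points.

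## 1 Introduction

ATL [AHK02] describes what coalitions of agents can enforce in a game. ATL with strategy contexts (ATLsc) [BDLM09] and Strategy Logic (SL) [CHP10, MMV10] also describe how strategies interact, and can express equilibria. Their satisfiability problems are undecidable [TW12], and that of SL is as hard as second-order arithmetic [Psh26]. Laroussinie and Markey [LM13] recovered decidability for turn-based games and for bounded sets of moves. They encode strategies as labellings of a tree and reduce the problem to quantified CTL, or equivalently to MSO.

Many notions of game theory are recursive. A strategy is rationalizable if it is a best response to rationalizable strategies [Ber84, Pea84]. A stable set consists of the outcomes that none of its members dominates. Fixed-point logic is a natural language for such notions [Ben07], but the fixed points of the alternating-time μ-calculus [AHK02] range over sets of states. Here the unknown is a set of plays or of strategies, which is a *third-order* object. Adding unrestricted quantification over sets of plays to MSO is undecidable [She75, GS82].

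In this paper we show that recursion over plays can be eliminated. Call a set an *irredundant solution* of a condition if it satisfies the condition and ceases to do so when any one element is removed. Our main theorem states that, on countable trees, quantification over irredundant sets of branches translates effectively into MSO. The condition need not be monotone, and the quantifiers may be nested. Least and greatest fixed points are special cases.

Both decidability theorems of [LM13] then extend to SL with recursively defined objectives. As an application, we compute the point-rationalizable pure strategies of finite turn-based games with LTL payoffs, although their iterative computation need not terminate. We also determine how far such recursion can go. On turn-based games with LTL goals, fixed points over strategy profiles are decidable for two agents, while model checking is undecidable for three. On the full *d*-ary tree, MSO fixed points over a regular family of labellings are decidable exactly when finitely many definable images of the set of branches cover the family.

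The closest earlier results restrict the *topology* of the quantified sets. Rabin [Rab69] proved decidability for Fσ sets of branches, and Manthe [Man24] for Borel sets of reals. These results do not by themselves handle fixed points, which are not known beforehand to be Borel. Our main tool is the composition method of Feferman–Vaught and Shelah [FV59, She75]. It shows that membership of a play in an irredundant solution is determined by the subtrees hanging off that play, so that one labelling of the nodes describes the whole solution. Irredundancy itself is the idea behind Lifschitz's pointwise circumscription [Lif86]. A different recursive concept, iterated admissibility, was treated for infinite games by Berwanger [Ber07].

## 2 Definitions

### 2.1 Strategy Logic with objective variables

Fix a finite set AP of propositions and a finite nonempty set Agt of agents.

A *concurrent game structure* (CGS) has a countable set $Q$ of states labelled by subsets of AP, an initial state, a nonempty set $M$ of moves, and a transition table $Q\times M^{\mathrm{Agt}}\to Q$. Its *histories* are the finite sequences of states that start in the initial state and follow transitions. They form the *execution tree*, whose infinite branches are the *plays*. A *strategy* maps histories to moves.

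A *turn-based game* is a countable Kripke structure with a total transition relation, an initial state, and an owner for each state. As in [LM13], a strategy then selects a child of every history, and the owner's strategy determines the next state.

A game is *finite* if it has finitely many states and moves. A *profile* gives a strategy to each agent.

**Definition 1.** A set $X$ is an *irredundant solution* of a property $\Phi$ if $\Phi(X)$ holds and $\Phi(X\setminus\{\pi\})$ fails for every $\pi\in X$.

Every inclusion-minimal solution is irredundant. The converse holds if $\Phi$ is upward closed.

**Definition 2.** The formulas of $\mathrm{SL}^{\mathrm{obj}}$ are given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\mathbf X\varphi\mid\varphi\,\mathbf U\,\varphi\mid\exists x.\varphi\mid(a,x)\varphi\mid Z\mid(\exists Z{:}\varphi)\,\varphi\mid\mu Z.\varphi\mid\nu Z.\varphi ,$$
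where $x$ is a strategy variable and $Z$ an *objective variable*. In $\mu Z.\varphi$ and $\nu Z.\varphi$, each free occurrence of $Z$ lies under an even number of negations and outside the guard $\psi$ of any $(\exists Z'{:}\psi)$.

An assignment $\chi$ gives a strategy to each agent and strategy variable, and an arbitrary set of plays to each objective variable. Let $\mathrm{out}(\chi,h)$ be the play that passes through the history $h$ and then follows the agents' strategies.

The first seven constructs are those of SL. Temporal modalities move along $\mathrm{out}(\chi,h)$, the quantifier $\exists x$ chooses a strategy, and $(a,x)$ gives strategy $\chi(x)$ to agent $a$. The other constructs are interpreted as follows.

- $\chi,h\models Z$ iff $\mathrm{out}(\chi,h)\in\chi(Z)$.
- $\chi,h\models(\exists Z{:}\varphi)\psi$ iff $\chi[Z\mapsto X],h\models\psi$ for some irredundant solution $X$ of the property "$\chi[Z\mapsto X],h\models\varphi$".
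- $\chi,h\models\mu Z.\varphi$ (resp. $\nu Z.\varphi$) iff $\mathrm{out}(\chi,h)$ belongs to the least (resp. greatest) fixed point of the monotone map
$$X\mapsto\{\mathrm{out}(\chi',h)\ :\ \chi',h\models\varphi,\ \ \chi'\text{ agrees with }\chi[Z\mapsto X]\text{ outside Agt}\}.$$

This map collects the outcomes of the profiles satisfying $\varphi$. We also allow least and greatest solutions of systems $Z_1=\varphi_1,\dots,Z_n=\varphi_n$. All agents count as free in $Z$, in temporal formulas and in fixed-point formulas. A *sentence* has no free variable or agent, and is evaluated at the root.

For a coalition $A$, we write $\langle A\rangle\varphi$ when the agents of $A$ can change their strategies so that $\varphi$ holds, the others keeping theirs. This is the ATLsc quantifier under a complete context. Its dual is $[A]\varphi$.

### 2.2 Monadic logic with sets of branches

Trees are rooted, countable and unordered. A *branch* is an infinite path from the root, viewed as a set of nodes.

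The logic $\mathrm{MSO}_B$ has variables $P,P',\dots$ for sets of nodes, which also represent labels, and variables $X,Y,\dots$ for sets of branches. Its atoms are:

- $P\subseteq P'$;
- $\mathrm{Child}(P,P')$, meaning that some node of $P$ has a child in $P'$;
- $X(P)$, meaning that $P$ is a branch belonging to $X$.

Formulas are closed under Boolean operations and quantification over sets of *nodes*. Single nodes, the root, the ancestor order and single branches are definable as usual. MSO is the fragment without the atoms $X(P)$.

The logic $\mathrm{MSO}^{\mathrm{irr}}$ adds the construct $(\exists X{:}\varphi)\psi$, which says that some irredundant solution $X$ of $\varphi$ satisfies $\psi$.

We use two classical facts [Rab69, Rab72, Wal02]; see also [LM13, §2.2].

**(R1)** Satisfiability of MSO over labelled trees without leaves is decidable. A satisfiable sentence holds in the unwinding of a finite Kripke structure.

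**(R2)** Truth of MSO sentences in the unwinding of a given finite Kripke structure is decidable. If $\exists\bar P.\varphi$ is true there, one can compute witnesses $\bar P$ that are regular sets of histories.

## 3 From SLᵒᵇʲ to MSO

### 3.1 Eliminating sets of branches

Let $v$ be a node of a tree $T$, with parent $u$. The *piece* $T[v]$ is the subtree rooted at $u$ with the subtree rooted at $v$ removed. It may consist of $u$ alone.

A valuation restricts to a piece as follows. Sets of nodes are intersected with the piece. A set $X$ of branches becomes the set of branches of $T[v]$ whose extension up to the root of $T$ belongs to $X$.

For a branch $\pi=v_0v_1\cdots$, the pieces $T_i=T[v_{i+1}]$ partition the nodes of $T$. Every branch other than $\pi$ eventually stays in one of them. *The restrictions of $X$ to these pieces do not depend on whether $\pi\in X$.*

**Lemma 3.** Given an $\mathrm{MSO}_B$ formula $\varphi(\bar P,X_1,\dots,X_r)$, one can compute $\mathrm{MSO}_B$ formulas $\theta_1,\dots,\theta_n$ in the same variables and, for each $b\in\{0,1\}^r$, an MSO formula $\alpha_b(I_1,\dots,I_n)$ over $(\mathbb N,<)$, with the following property. For every tree, valuation and branch $\pi$,
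$$T\models\varphi\quad\text{iff}\quad(\mathbb N,<)\models\alpha_b(I_1,\dots,I_n),$$
where $I_j=\{i:T_i\models\theta_j\}$, and $b_k=1$ iff $\pi\in X_k$.

*Proof.* We use induction on $\varphi$.

The atom $P\subseteq P'$ holds iff it holds in every piece. The atom $\mathrm{Child}(P,P')$ holds iff it holds in some piece, or, for some $i$, the root of $T_i$ is in $P$ and the root of $T_{i+1}$ is in $P'$. The atom $X_k(P)$ holds iff one of the following does:

- $b_k=1$, and $P$ meets every piece exactly in its root;
- for some $i$, we have $T_i\models X_k(P)$, the set $P$ meets each earlier piece exactly in its root, and it misses all later pieces.

These conditions have the required form. For Boolean operations, concatenate the lists of formulas $\theta_j$ and combine the formulas $\alpha_b$.

Consider $\exists P.\varphi$. Replacing the $\theta_j$ by their complete Boolean combinations, we may assume that exactly one of them holds in each piece. Put $\theta'_j=\exists P.\theta_j$. Let $\alpha'_b(I'_1,\dots,I'_n)$ say that some partition $(I_j)_j$ of $\mathbb N$, with $I_j\subseteq I'_j$ and empty parts allowed, satisfies $\alpha_b$. This is correct because choosing $P$ amounts to choosing a subset of each piece independently. ∎

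**Theorem 4.** Every $\mathrm{MSO}^{\mathrm{irr}}$ formula can be effectively translated into an $\mathrm{MSO}_B$ formula that is equivalent on all countable trees and under all valuations. In particular, a formula with no free variable for sets of branches is equivalent to an MSO formula.

*Proof.* By induction, it suffices to treat $(\exists X{:}\varphi)\psi$ with $\varphi$ and $\psi$ in $\mathrm{MSO}_B$. Let $\bar Y$ be the other free variables for sets of branches, and let $\bar Y(\pi)$ be the membership vector of a branch $\pi$. Apply Lemma 3 to $\varphi$. Write the resulting formulas as $\theta_j$ and $\alpha_{b,c}$, where the bit $b$ concerns $X$ and the vector $c$ concerns $\bar Y$.

For a tuple $\Lambda=(\Lambda_1,\dots,\Lambda_n)$ of sets of nodes and a branch $\pi=v_0v_1\cdots$, let $I_j^\pi=\{i:v_{i+1}\in\Lambda_j\}$. Define
$$X_\Lambda=\{\pi\ :\ (\mathbb N,<)\not\models\alpha_{0,\bar Y(\pi)}(I_1^\pi,\dots,I_n^\pi)\}.$$
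Membership in $X_\Lambda$ is $\mathrm{MSO}_B$-definable from $\Lambda$ and $\bar Y$: relativize the formulas $\alpha_{0,c}$ to the non-root nodes of $\pi$.

We claim that *every irredundant solution $X$ of $\varphi$ has the form $X_\Lambda$.* Given $X$, put
$$\Lambda_j=\{v\ :\ T[v]\models\theta_j\},$$
using the restrictions of $X$ and of the other parameters. This definition does not refer to any particular branch.

Fix a branch $\pi$. The sets $X$ and $X\setminus\{\pi\}$ have the same restrictions to the pieces along $\pi$. Applying Lemma 3 to the branch $\pi$ and the set $X\setminus\{\pi\}$ gives
$$\pi\in X_\Lambda\quad\text{iff}\quad T\not\models\varphi(X\setminus\{\pi\}).$$
If $\pi\in X$, the right-hand side is true by irredundancy. If $\pi\notin X$, it is false, because $X\setminus\{\pi\}=X$ is a solution. Thus $X=X_\Lambda$, as claimed.

Consequently $(\exists X{:}\varphi)\psi$ implies
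$$\exists\Lambda.\ \Big[\varphi(X_\Lambda)\ \wedge\ \forall\pi\in X_\Lambda.\ \neg\varphi(X_\Lambda\setminus\{\pi\})\ \wedge\ \psi(X_\Lambda)\Big].\tag{1}$$
Conversely, any $\Lambda$ satisfying (1) gives an irredundant solution of $\varphi$ that satisfies $\psi$. Substituting the definitions of $X_\Lambda$ and $X_\Lambda\setminus\{\pi\}$ for the atoms $X(P)$ turns (1) into an $\mathrm{MSO}_B$ formula. ∎

When $\bar Y$ is empty, $X_\Lambda$ is a continuous preimage of an ω-regular language. Every irredundant solution is then a Boolean combination of Fσ sets, whatever the labelling of the tree.

**Corollary 5.** Let $F$ be a monotone operator on sets of branches, defined by an $\mathrm{MSO}_B$ formula with parameters. Its least and greatest fixed points are effectively $\mathrm{MSO}_B$-definable from the same parameters, uniformly over countable trees. The same holds for nested and simultaneous fixed points.

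*Proof.* The least fixed point is the least solution of $F(X)\subseteq X$. It is therefore an irredundant solution, and it is contained in all the others. So $\pi$ belongs to it iff
$$\neg\,(\exists X{:}\,F(X)\subseteq X)\ \neg X(\pi),$$
and Theorem 4 applies. Greatest fixed points follow by complementation, nested ones by induction, and simultaneous ones by Bekić's reduction to nested ones. ∎

### 3.2 Model checking

We encode games by labelled execution trees, following [LM13].

- In a turn-based game, each node is labelled with its owner. A strategy is a set containing exactly one child of each node.
- In a CGS with a finite set $M$ of moves, each non-root node is labelled with the set of move vectors that lead to it from its parent. A strategy is a partition of the nodes indexed by $M$.

In either case, MSO formulas $\mathrm{Strat}(S)$ and $\mathrm{Out}(\pi,v,(S_a)_a)$ express that $S$ is a strategy and that $\pi$ is the outcome of the profile $(S_a)_a$ after $v$. They depend only on Agt and, in the second case, on $M$.

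**Proposition 6.** For either encoding, every $\mathrm{SL}^{\mathrm{obj}}$ formula $\varphi$ without free objective variables can be effectively translated into an equivalent MSO formula $\widehat\varphi$ that does not depend on the game.

*Proof.* Use a node variable $v$ for the current history, and variables $S_x$ and $S_a$ for the assigned strategies. Translate inductively:

- $\exists x$ becomes quantification over $S_x$, relativized to Strat;
- $(a,x)$ rebinds $S_a$ to the value of $S_x$;
- $\mathbf X$ and $\mathbf U$ become quantification over nodes, from $v$ on, of the branch defined by Out;
- $Z$ becomes $\exists\pi.(\mathrm{Out}\wedge Z(\pi))$;
- $(\exists Z{:}\varphi)\psi$ becomes $(\exists Z{:}\widehat\varphi)\widehat\psi$.

The operator associated with $\mu Z.\varphi$ or $\nu Z.\varphi$ is defined by
$$\exists(S_a)_a.\ \bigwedge_a\mathrm{Strat}(S_a)\wedge\mathrm{Out}(\pi,v,(S_a)_a)\wedge\widehat\varphi .$$
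Each clause restates the semantics. Theorem 4 and Corollary 5 remove the new constructs. ∎

**Theorem 7.** Model checking $\mathrm{SL}^{\mathrm{obj}}$ on finite games, concurrent or turn-based, is decidable. If a sentence $(\exists Z{:}\varphi)\psi$ holds in a finite game, it has an ω-regular witness, which can be computed.

*Proof.* The encoding of a finite game is the unwinding of a finite Kripke structure whose states record the last transition. Decidability follows from Proposition 6 and (R2). Applying (R2) to formula (1) gives a regular $\Lambda$, and $X_\Lambda$ is then effectively ω-regular. ∎

## 4 Turn-based case

**Theorem 8.** Satisfiability of $\mathrm{SL}^{\mathrm{obj}}$ over turn-based games is decidable. A sentence with a turn-based model has a finite one.

*Proof.* Let $\Phi_{tb}$ say that every node has exactly one owner. The trees without leaves that satisfy $\Phi_{tb}$ are exactly the encodings of turn-based games. By Proposition 6, a sentence $\varphi$ has a turn-based model iff $\Phi_{tb}\wedge\widehat\varphi$ is satisfiable. Both claims follow from (R1). ∎

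The procedure is non-elementary, which is unavoidable already for ATLsc [LM13].

We give two applications. An *LTL payoff* for agent $a$ is a list $g_{a,1},\dots,g_{a,n}$ of LTL formulas, each implying the previous one. The payoff of a play is the number of these formulas it satisfies. Agent $a$ plays a best response when
$$\mathrm{BR}_a=\bigwedge_k\big(\langle a\rangle g_{a,k}\to g_{a,k}\big)$$
holds.

**Rationalizability.** Consider families $(R_a)_a$ of sets of strategies in which every member of $R_a$ is a best response to some element of $\prod_{b\ne a}R_b$. The largest such family consists of the *point-rationalizable* strategies. This is the fixed-point version of Bernheim's notion [Ber84], with pure strategies and deterministic beliefs.

Iterated elimination does not give an algorithm. Suppose two agents alternately get the chance to end the game by quitting. An agent who quits receives 0, and otherwise receives 1. A strategy that first quits at step $m\ge0$ is a best response only to strategies that quit earlier. It is therefore eliminated in round $m+1$, and no finite round reaches the fixed point.

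**Theorem 9.** On turn-based games with LTL payoffs, point-rationalizability is definable in $\mathrm{SL}^{\mathrm{obj}}$, for any number of agents. In a finite such game, the point-rationalizable strategies of each agent form an effectively regular tree language.

*Proof.* A play is *consistent* with a strategy of $a$ if it follows that strategy at the nodes owned by $a$. In a turn-based game,

> (∗) a profile has outcome $\pi$ iff each of its strategies is consistent with $\pi$.

For a family $R$ of sets of strategies, let $A(R)_a$ be the set of outcomes of the profiles in which $a$ plays a best response and every $b\ne a$ plays in $R_b$. For a family $X$ of sets of plays, let $B(X)_a$ be the set of strategies of $a$ consistent with some play of $X_a$.

By (∗), replacing a best response by another strategy consistent with the same outcome leaves the outcome unchanged, and so gives another best response. Hence $B(A(R))_a$ is exactly the set of best responses to elements of $\prod_{b\ne a}R_b$.

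The point-rationalizable strategies thus form $\mathrm{gfp}(B\circ A)$. Since $A$ and $B$ are monotone, this equals $B(\mathrm{gfp}(A\circ B))$. The family $\mathrm{gfp}(A\circ B)$ is the greatest solution of
$$Z_a=\mathrm{BR}_a\wedge\bigwedge_{b\ne a}\langle\mathrm{Agt}\setminus\{b\}\rangle Z_b\qquad(a\in\mathrm{Agt}).$$
The strategy of $a$ is point-rationalizable iff $\langle\mathrm{Agt}\setminus\{a\}\rangle Z_a$ holds for this solution. Regularity follows from Proposition 6 and Rabin's translation of MSO into automata. ∎

By Theorem 8, one can also decide whether some turn-based game meets a given SL specification and makes all point-rationalizable profiles satisfy a given goal.

**Stable sets.** Say that a play $\pi'$ *dominates* $\pi$ if some profile with outcome $\pi$ has a profitable unilateral deviation with outcome $\pi'$. A set of plays is *stable*, in the sense of von Neumann and Morgenstern, if it consists exactly of the plays that none of its members dominates.

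This equation is not monotone, but its solutions are irredundant, since a removed play remains undominated. The plays dominated by a member of $Z$ are defined by
$$\mathrm{Dom}=\mu Z'.\bigvee_{a,k}\big(\neg g_{a,k}\wedge\langle a\rangle(g_{a,k}\wedge Z)\big),$$
where the vacuous binder ranges over all profiles with the current outcome. The sentence
$$\big(\exists Z{:}\,[\mathrm{Agt}](Z\leftrightarrow\neg\mathrm{Dom})\big)\top$$
says that a stable set exists. By Theorem 7, this is decidable for finite games with LTL payoffs, and if there is a stable set then there is an ω-regular one.

## 5 Bounded action alphabet

**Theorem 10.** Given finite sets Agt and $M$ and an $\mathrm{SL}^{\mathrm{obj}}$ sentence $\varphi$, it is decidable whether $\varphi$ holds in some CGS with these agents and moves. If it does, it holds in a finite one.

*Proof.* Let $\Phi_{\mathrm{Edg}}$ say that each vector of $M^{\mathrm{Agt}}$ labels exactly one child of each node, and that every non-root node carries at least one vector. Every encoding of a CGS satisfies it.

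Conversely, suppose the unwinding of a Kripke structure satisfies $\Phi_{\mathrm{Edg}}$. Send each reachable state and each vector to the successor carrying that vector. This defines a CGS with the same execution tree. It remains to apply Proposition 6 and (R1) to $\Phi_{\mathrm{Edg}}\wedge\widehat\varphi$. ∎

## 6 Fixed points over strategy contexts

Another way to add recursion to ATLsc is to let variables range over sets of complete contexts, that is, of profiles. The *profile μ-calculus* has the syntax
$$\xi::=g\mid W\mid\neg\xi\mid\xi\wedge\xi\mid\langle a\rangle\xi\mid\mathrm{lfp}\,W.\xi\mid\mathrm{gfp}\,W.\xi .$$
Formulas are evaluated on profiles, at the initial state. The goal $g$ is an LTL property of the outcome. The variable $W$ denotes a set of profiles and occurs positively under its binder. For example,
$$\mathrm{gfp}\,W.\bigvee_a\big(\neg\mathrm{BR}_a\wedge\langle a\rangle(\mathrm{BR}_a\wedge W)\big)$$
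says that best-response dynamics can run forever from the current profile.

**Theorem 11.** On two-agent turn-based games, every closed formula of the profile μ-calculus is effectively equivalent to an MSO formula. Satisfiability over these games, and model checking on the finite ones, are decidable.

*Proof.* We use the standard presentation of the modal μ-calculus by systems of equations $W_q=\beta_q$ with priorities $\Omega(q)$ [BW18]. A system can be evaluated by nested fixed points, or equivalently by a parity game in which the largest priority seen infinitely often decides the winner. Every formula or system is effectively equivalent to a *flat* system (an alternating parity automaton). In a flat system, each $\beta_q$ is a positive Boolean combination of literals and of single modalities applied to variables.

*Step 1: from profiles to strategies and plays.* Take a flat system for the given formula. Introduce a variable for each atom $\langle a\rangle W_q$ or $[a]W_q$, with priority $\Omega(q)$, and unfold $W_q$ once. The evaluation game is unchanged. All equations now have the form $W=\langle a\rangle\beta$ or $W=[a]\beta$, where $\beta$ is a positive Boolean combination of goals and variables. The original formula is equivalent to such a combination.

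The right-hand side $\langle a\rangle\beta$ or $[a]\beta$ depends only on the strategy of the other agent $b$. We may therefore regard $W$ as a set of strategies of $b$.

Let $\mathcal I$ be the undirected bipartite graph with plays on one side, strategies of the two agents on the other, and consistency as adjacency. Label plays by the goals they satisfy, and strategies of $a$ by $\mathrm{Str}_a$. Write $\beta=\bigvee_l(g_l\wedge A_l\wedge B_l)$, where $A_l$ and $B_l$ are conjunctions of variables concerning strategies of $a$ and of $b$ respectively. By (∗), $\langle a\rangle\beta$ defines the same set as the modal formula
$$\mathrm{Str}_b\wedge\bigvee_l\Big(B_l\wedge\Diamond\big(g_l\wedge\Diamond(\mathrm{Str}_a\wedge A_l)\big)\Big)$$
on $\mathcal I$. The case of $[a]\beta$ is dual, using conjunctive normal form. We obtain an equivalent system on $\mathcal I$.

*Step 2: removing the sets of strategies.* Make this system flat, and write it again as $W_q=\beta_q$. Its evaluation game alternates between strategies and plays. Introduce a variable $Z_{q,c}$ for sets of plays, of priority $c$, for every $q$ and every priority $c$.

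For a strategy $\sigma$, let $U_q(\sigma)$ be $\beta_q$ evaluated at $\sigma$, where $W_{q'}$ at an adjacent play is replaced by $Z_{q',\max(\Omega(q),\Omega(q'))}$. The equation for $Z_{q,c}(\pi)$ is $\beta_q$ evaluated at $\pi$, where $W_{q'}$ at an adjacent strategy $\sigma$ is replaced by $U_{q'}(\sigma)$.

The new evaluation game has the same moves as the old one. The priority of each strategy position is postponed by one step and merged with the next priority by taking the maximum. The winner is therefore unchanged.

The new equations are $\mathrm{MSO}_B$ formulas, positive in the variables $Z_{q,c}$. By Corollary 5 their solution is MSO-definable, and hence so are the $U_q$ and the original formula. Conclude by (R1) and (R2). ∎

Neither the restriction to two agents nor the restriction to LTL goals can be dropped.

**Theorem 12.** It is undecidable whether some profile of a given finite turn-based game satisfies a given closed formula of the profile μ-calculus:

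1. with three agents;
2. with two agents, if goals may contain the quantifiers $\langle a\rangle$ under temporal modalities.

*Proof.* We reduce from the problem of tiling $\mathbb N\times\mathbb N$ with a finite set of tiles subject to horizontal and vertical relations $H$ and $V$ [Ber66].

(1) The game has a cycle $c_2\to c_\alpha\to c_3\to c_\beta\to c_2$, starting at $c_2$. These states are labelled $\mathit{in}$ and are owned by agents $2,1,3,1$ respectively. The owner of $c_i$ may leave the cycle for a state $e_i$. The states $e_2,e_\alpha,e_\beta$ are sinks. At $e_3$, agent 1 moves to a state $t$ naming a tile, from which agent 2 moves to a sink $\mathit{yes}$ or $\mathit{no}$. States are also labelled by their names.

Let $n_2,n_3\in\mathbb N\cup\{\infty\}$ be the first rounds of the cycle in which the strategies of agents 2 and 3 leave. A strategy of agent 1 that never leaves determines a row $r$, where $r(m)$ is its tile when agent 3 leaves in round $m$. For such a strategy:

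- $\mathrm{tile}_t=\langle2\rangle\mathbf Ft$ holds iff $n_3<\infty$ and $r(n_3)=t$;
- $\mathrm{same}=\mathbf Fe_2\wedge\neg\langle1\rangle(\mathbf Fe_2\wedge\langle2\rangle\mathbf Fe_\beta)$ holds iff $n_2=n_3<\infty$;
- $\mathrm{prev}=\mathbf Fe_3\wedge\neg\langle1\rangle(\mathbf Fe_3\wedge\langle3\rangle\mathbf Fe_\alpha)$ holds iff $n_2=n_3+1<\infty$.

In the last two formulas, the first conjunct orders the two exits. The second says that no occurrence of $c_\beta$, respectively $c_\alpha$, lies between them. Define
$$\begin{aligned}
\mathrm{Row}&=\langle2\rangle\langle3\rangle\mathbf G\,\mathit{in}\ \wedge\ [2]\bigwedge_{(t,t')\notin H}\neg\big(\langle3\rangle(\mathrm{prev}\wedge\mathrm{tile}_t)\wedge\langle3\rangle(\mathrm{same}\wedge\mathrm{tile}_{t'})\big),\\
\mathrm{Ban}&=[3]\bigwedge_{(t,t')\notin V}\big(\mathbf Ft\to[1]\neg\mathbf F(t'\wedge\mathbf X\,\mathit{yes})\big),\\
\mathrm{Ok}&=[3](\mathbf G\,\mathit{in}\vee\mathbf F\,\mathit{yes}).
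\end{aligned}$$
Row says that agent 1 never leaves and that its row respects $H$. Ok says that neither agent 1 nor agent 2 leaves, and that agent 2 accepts every tile of the row. When neither leaves, Ban says that in each round $m$ agent 2 rejects every tile not allowed above $r(m)$.

Consider
$$\mathrm{gfp}\,W.\ \mathrm{Row}\wedge\langle2\rangle\big(\mathrm{Ban}\wedge\langle1\rangle(\mathrm{Ok}\wedge W)\big).$$
Unfolding this formula from a satisfying profile yields an infinite sequence of rows that form a tiling. Conversely, given a tiling, the profiles in which agent 1 encodes one of its rows form a post-fixed point: let agent 2 accept exactly the tiles of the next row.

(2) Use a cycle $c_1\to c_2\to c_1$, starting at $c_1$. Agent $i$ owns $c_i$ and may leave for a state where the other agent selects a tile sink. A profile staying on the cycle encodes one row per agent. At an occurrence of $c_1$, the formula $\langle1\rangle\mathbf{XX}t$ reads the tile of agent 2, and $\mathbf X\langle2\rangle\mathbf{XX}t$ reads that of agent 1.

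An LTL combination $\mathrm{step}_{ij}$ of these formulas says that the play stays on the cycle, that both rows respect $H$, and that the row of $j$ is allowed above that of $i$. As before,
$$\mathrm{gfp}\,W.\ \langle2\rangle\big(\mathrm{step}_{12}\wedge\langle1\rangle(\mathrm{step}_{21}\wedge W)\big)$$
holds for some profile iff a tiling exists. ∎

## 7 Results for other domains

We finally ask which objects could replace branches in Corollary 5. Fix $d\ge2$ and work in the full tree $\{0,\dots,d-1\}^*$, with predicates for the directions. Let $\mathcal D$ be a regular set of labellings of this tree by a finite alphabet $\Gamma$. Regular sets of strategies or profiles of a finite game are examples.

Let $\mathrm{MSO}^\mu[\mathcal D]$ extend MSO with least solutions of positive systems of equations over subsets of $\mathcal D$, with parameters and nesting allowed. Say that $\mathcal D$ is *covered by branches* if it is the union of the images of finitely many MSO-definable partial functions on branches.

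**Theorem 13.** If the regular family $\mathcal D$ is covered by branches, then $\mathrm{MSO}^\mu[\mathcal D]$ translates effectively into MSO, and truth of its sentences is decidable. Otherwise truth is undecidable, already for sentences containing a single system of equations.

*Proof.* Suppose that $f_1,\dots,f_k$ cover $\mathcal D$. Represent a set $W\subseteq\mathcal D$ by the sets of branches $X_i=f_i^{-1}(W)$, so that $W=\bigcup_if_i(X_i)$. An equation $W=F(W)$ becomes the system
$$X_i=f_i^{-1}\Big(F\Big(\bigcup_jf_j(X_j)\Big)\Big),$$
and systems are treated componentwise. The transfinite approximations of the least solutions correspond stage by stage, so Corollary 5 applies.

For the second claim, we may assume that $\mathcal D$ is infinite. Indeed, a finite regular language consists of regular trees, each of which is definable: by (R2), one can repeatedly remove a regular member.

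Take a nondeterministic parity automaton for $\mathcal D$, with state set $Q$ and one initial state. Let $L_q$ be the language accepted from $q$, and call $q$ *large* if $L_q$ is infinite. For a node $v$, let $C_{v,q}$ be the set of labellings of the nodes outside the subtree of $v$ that admit an accepting partial run with state $q$ at $v$. Combining any member of $C_{v,q}$ with any member of $L_q$ gives a member of $\mathcal D$. Let $\mathcal D_{v,q}$ be the set of these combinations.

*Case 1: some integer $K$ bounds $|C_{v,q}|$ for all $v$ and all large $q$.* We show that $\mathcal D$ is covered by branches.

In an accepting run, the nodes with large states include the root and are closed under ancestors. No two of them are incomparable, since varying the subtree at one would make $C_{v,q}$ infinite at the other. They therefore form a finite or infinite path from the root, the *spine* of the run. Let $\mathcal D_s$ be the set of labellings having an accepting run with spine $s$. Let $R$ be the union of the finite languages $L_q$; it is a finite set of regular trees.

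If $s$ is infinite, finitely many distinct members of $\mathcal D_s$ already differ outside the subtree of a sufficiently deep node of $s$. Hence $|\mathcal D_s|\le K|Q|$. If $s$ ends at $v$, the subtrees at the children of $v$ belong to $R$, so $|\mathcal D_s|\le K|Q||\Gamma||R|^d$.

A member of $\mathcal D_s$ is determined by the word that lists, along $s$, the labels and the members of $R$ hanging off $s$. The lexicographic order on these words is MSO-definable, and so is membership in $\mathcal D_s$. Thus "the $i$-th member of $\mathcal D_s$" is a definable partial function of $s$, and boundedly many indices $i$ suffice. Representing the finite spine ending at $v$ by the branch $v10^\omega$, with separate functions for finite spines, gives the required cover.

*Case 2: for some large $q$, the cardinalities $|C_{v,q}|$ have no finite bound.* We show undecidability.

Take as parameters a node $v$, a finite set $P$ of nodes in its subtree, and a finite set $P'$ of nodes outside it. For $t\in\mathcal D_{v,q}$, let $x(t)$ be the lexicographic rank of $t|_P$ among the restrictions to $P$ of the members of $\mathcal D_{v,q}$. Define $y(t)$ likewise from $P'$.

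The inside and the outside are chosen independently, so $(x,y)$ maps $\mathcal D_{v,q}$ onto a finite rectangle $[0,m)\times[0,m')$. Suitable parameters make $m$ and $m'$ both arbitrarily large. The relations $x(t)=0$, $x(t')=x(t)$ and $x(t')=x(t)+1$, and their analogues for $y$, are MSO-definable from the parameters.

Given a two-counter machine, introduce a variable $W_\ell$ for each instruction $\ell$. The initial configuration and the instructions give a positive system of equations. In its least solution, $t\in W_\ell$ iff $t\in\mathcal D_{v,q}$ and the configuration $(\ell,x(t),y(t))$ is reachable without leaving the rectangle. The machine halts iff $W_{\mathrm{halt}}$ is nonempty for some choice of parameters. ∎

The form of the quantifier in Theorem 4 also matters. Unrestricted quantification over sets of branches of the binary tree interprets the monadic theory of the real line, which is undecidable [She75, GS82]. Two natural variants of our quantifier bring it back. Let $\mathcal B$ be the set of all branches.

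- *Inclusion-minimal solutions.* A formula $\varphi(X)$ has a solution iff $\varphi(\mathcal B)$ holds or $\mathcal B$ is not a minimal solution of $X=\mathcal B\vee\varphi(X)$.
- *Irredundant pairs.* For every $X$, the pair $(X,\mathcal B\setminus X)$ is an irredundant solution of $X\cup X'=\mathcal B$.

## 8 Conclusion

On countable trees, fixed points over sets of branches, and quantification over irredundant sets of branches, stay within MSO. Objectives in Strategy Logic can therefore be defined recursively while keeping model checking decidable on finite games, and satisfiability decidable in the turn-based and bounded-action cases. Theorem 13 shows that, among regular families of labellings of a full tree, branches account for all decidable MSO recursion. Our algorithms are generic, and the exact complexity of point-rationalizability and of two-agent best-response dynamics remains to be determined.
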